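# The Batch Complexity of Bayesian Optimization with Unknown Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Unconstrained *Bayesian optimization* (BO) attains near-optimal regret when its $T$ queries are issued in $O(\log\log T)$ batches. We show that a single unknown constraint can raise the number of batches required to a power of $T$. We use the regret of Nguyen et al. (2024), which charges each query the larger of its suboptimality and its constraint violation. On a finite domain, for any normalized kernels, we attain their fully sequential bound up to a factor $O(\log\log T)$ with $O(T^{1/5}\log\log T)$ batches. The exponent $1/5$ cannot be lowered in the worst case, either over RKHS balls or over Gaussian process priors. For Matérn-$\nu$ RKHS balls on $[0,1]^d$ with $\nu\le2$ or $d=1$, we determine the minimax regret for every number $B\ge2$ of batches, up to logarithmic factors. We also find the exact regret exponent for any fixed numbers of inputs and batches. The lower bounds allow adaptive batch sizes and hold for coupled and decoupled queries.

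## 1 Introduction

Expensive black-box experiments are often run in parallel, so the duration of a study depends on how often the experimenter must wait for results. Without constraints, very little waiting is needed. A total of $O(\log\log T)$ batches gives near-optimal regret for multi-armed bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019) and for *Bayesian optimization* (BO) with kernels (Li and Scarlett, 2022). For the standard kernels, even the leading constant is known (Ma et al., 2026).

Many problems also have *black-box constraints*. Optimistic algorithms for them were analysed by Lu and Paulson (2022) and Xu et al. (2023). Nguyen et al. (2024) treat *decoupled queries*, each of which evaluates one function. Their regret has no penalty parameter, and violations cannot offset suboptimality; Chen et al. (2022) use the same kind of regret for finitely many arms. Their algorithm, UCB-D, matches the unconstrained bound of Srinivas et al. (2010) up to a factor depending on the number of constraints.

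However, UCB-D waits after every query, and the elimination methods behind the $\log\log T$ results do not extend to this regret. An input cannot be discarded because another has a higher objective value, since the latter may later prove slightly infeasible. The general alternative is to wait whenever a determinant doubles (Abbasi-Yadkori et al., 2011; Desautels et al., 2014; Calandriello et al., 2022). The number of batches is then of the order of the information gain $\gamma_T$, which is nearly linear in $T$ for Matérn kernels in high dimension. More than $\log\log T$ batches are known to be necessary when an adversary supplies changing contexts (Han et al., 2020; Ruan et al., 2021). We know of no such result for a fixed constrained problem.

This paper determines how much of the adaptivity of UCB-D can be removed. In Sec. 3, we attain its guarantee, up to a factor $O(\log\log T)$, with
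$$O\big(\min\{\Gamma,\ (T/\Gamma)^{1/4}\}\log\log T\big)$$
batches, where $\Gamma\le T/4$ bounds the total information gain. The minimum is at most $T^{1/5}$. In Sec. 4.1, we show that the algorithm's trade-off between regret and batches is optimal up to logarithmic factors for every constraint kernel, against a worst-case known objective. Sec. 4.2 treats the standard kernels on $[0,1]^d$. For Matérn-$\nu$ with $\nu\le2$, near-minimax regret takes $\widetilde\Theta(T^{\nu/(4\nu+2d)})$ batches. For the *squared exponential* (SE) kernel, it takes $\Omega(\log T/\log\log T)$ batches. Sec. 4.3 gives the exact exponent for finitely many inputs and a lower bound under a Gaussian process prior.

## 2 Batched Constrained Optimization and Regret Definition

Let $f$ be the objective, $\mathcal C$ a finite set of constraints with known thresholds $\lambda_c$, and $\mathcal F\triangleq\{f\}\cup\mathcal C$. The domain $\mathcal X$ is finite unless stated otherwise. We consider feasible problems, and $x^*$ maximizes $f$ subject to $c(x)\ge\lambda_c$ for all $c\in\mathcal C$. Write $f^*\triangleq f(x^*)$.

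A query $(x_t,h_t)\in\mathcal X\times\mathcal F$ returns $h_t(x_t)$ plus independent $\mathcal N(0,1)$ noise. A *$B$-batch algorithm* makes $T$ queries in at most $B$ batches. It chooses the size and content of each batch from the results of earlier batches and a random seed.

**Models.** Each $h\in\mathcal F$ has a known kernel with $k_h(x,x)\le1$. In the *RKHS model*, $h$ has norm at most 1 in the reproducing kernel Hilbert space of $k_h$. In the *Bayesian model*, the functions are independent *Gaussian processes* (GPs) with these kernels and known means in $[-1,1]$. The maximum information gain $\gamma_{h,S}$ is the maximum of $\frac12\log\det(I+\mathbf K)$ over Gram matrices $\mathbf K$ of $S$ inputs, with repetitions allowed. We also allow a known objective with values in $[-1,1]$. It is then its own estimate, and $\gamma_{f,S}\triangleq0$.

**Regrets.** Following Nguyen et al. (2024), let
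$$r(x)\triangleq\max\Big\{0,\ f^*-f(x),\ \max_{c\in\mathcal C}\big(\lambda_c-c(x)\big)\Big\},\qquad R_T\triangleq\sum_{t=1}^T r(x_t).$$
For $\delta\in(0,1)$, let $\beta\triangleq\big(1+\sqrt{2\log(2|\mathcal F||\mathcal X|T/\delta)}\big)^2$. Their Theorem 3.3 shows that in the Bayesian model, with probability at least $1-\delta$, UCB-D satisfies
$$R_T=O\Big(\sqrt{|\mathcal F|\,T\beta\max_h\gamma_{h,T}}\Big).\tag{1}$$
The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log T$ and $\beta$.

**Remark 2.1** (Coupled queries). Our hard instances have one constraint and a known objective, and we let every query observe the constraint. The lower bounds therefore also hold when each query evaluates all functions.

## 3 Optimism with Few Batches

Fix an integer *exploration budget* $S\le T$ and a number $\Gamma\ge1+3\sum_h\gamma_{h,S}$, and assume $S\ge4\Gamma$. Set
$$\epsilon\triangleq\sqrt{\Gamma/S},\qquad J\triangleq\sqrt{S/(T\epsilon)},\qquad n\triangleq\lfloor S/\Gamma\rfloor,\qquad L\triangleq\lceil\log_2\log_2n\rceil .$$
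For $0\le\ell\le L$, let $n_\ell\triangleq\lceil n^{1-2^{-\ell}}\rceil$ and $w_\ell\triangleq\sqrt{\beta/n_\ell}$. This schedule follows Cesa-Bianchi et al. (2013).

### 3.1 Function Query

Every input starts *alive*, with *level* 0 and *score* $U(x)=w_0$. We keep separate data for each level, as in Auer (2002) and Valko et al. (2013).

To *process $x$ at level $\ell$*, compute for each $h$ the GP posterior variance of $h(x)$ given the level-$\ell$ queries scheduled so far. If it exceeds $1/n_\ell$, schedule a *block* of $n_\ell$ queries $(x,h)$. This brings the variance to at most $1/n_\ell$, and the decision needs no observations.

When the batch returns, we form estimates $\mu_{h,\ell}(x)$. In the RKHS model, we use the zero-mean GP posterior mean given the level-$\ell$ queries scheduled up to and including those for $x$. In the Bayesian model, we use the true posterior mean given all observations so far. We then *update* $x$: its level becomes $\ell$, it is discarded if $\mu_{c,\ell}(x)+w_\ell<\lambda_c$ for some $c$, and
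$$U(x)\leftarrow\max\big\{-w_0,\ \min\{U(x),\ \mu_{f,\ell}(x)+w_\ell\}\big\}.$$

### 3.2 Input Query

The *position* of $x$ is the pair $(U(x),x)$. Positions are ordered by decreasing score, with ties broken by a fixed order on $\mathcal X$. Inputs therefore only move backward. The first alive input is the *leader*, which is the input that a sequential optimistic algorithm would query.

To save batches, we also query inputs behind the leader. This is harmless while their scores exceed $f^*$. If each level processes inputs in order, it passes $f^*$ only once. We can therefore look ahead in every batch and pay for it only once per level.

Algorithm 1 limits the look-ahead to a depth $\eta\triangleq\sqrt\beta/J$ in score and to a quota of $q\triangleq S/J$ queries. Let $Q_\ell$ count all level-$\ell$ queries scheduled so far.

**Algorithm 1** (SWEEP). Repeat the following *epoch*, halting once $T$ queries have been made.

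1. Let $\theta$ be the leader's score. Let the *window* $W$ be the set of positions with score greater than $\theta-\eta$.
2. For $\ell=1,\dots,L$:
   - Scan, in order, the alive inputs $x$ of level $\ell-1$ in $W$. If $x$ is not the leader and processing it would increase $\lfloor Q_\ell/q\rfloor$, end the scan and shrink $W$ to the positions strictly ahead of $x$. Otherwise, process $x$ at level $\ell$.
   - After the scan, submit the scheduled queries, if any, as one batch. Then update the processed inputs.
3. If $W$ contains an alive input, spend all remaining queries at the leader in one batch. If no input is alive, spend them anywhere in one batch.

App. A proves the following guarantee.

**Theorem 3.1.** *Algorithm 1 always uses at most $1+L\min\{\Gamma,\,1+5J\}$ batches. In either model, outside an event of probability at most $\delta$, if the problem is feasible then*
$$R_T\le9L\sqrt\beta\,T\epsilon .$$
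*In particular, $S=T$ gives $R_T\le9L\sqrt{\beta\Gamma T}$ with at most*
$$1+6L\min\{\Gamma,(T/\Gamma)^{1/4}\}\le1+6LT^{1/5}$$
*batches.*

For normalized kernels, meaning $k_h(x,x)=1$, this is (1) up to a factor $O(\log\log T)$. In the excluded case $T<4\Gamma$, a single arbitrary batch already has regret $O(\sqrt{\beta\Gamma T})$.

## 4 Lower Bounds

### 4.1 General Kernels

Suppose that the objective ranks the inputs and that most inputs are barely infeasible. An algorithm with few batches must test lower-ranked inputs before it has ruled out higher-ranked ones. If one of the latter is feasible, those tests incur regret. The next lemma, proved in App. B, makes this precise.

**Lemma 4.1.** *Let $f$ be a known objective on any domain. Let $\Delta,\eta>0$ and $0<n\le T/2$. Suppose that sets $Z_1\supseteq\dots\supseteq Z_{2B+1}$ and finite nonempty families of functions $G_1,\dots,G_{2B}$ satisfy, for every $i\le 2B$:*

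- *(a) each $g\in G_i$ has a point $x_g$ with $g(x_g)\ge\Delta$ and $f(x_g)\ge f(x)+\eta$ for all $x\in Z_{i+1}$;*
- *(b) each $g\in G_i$ is at most $\Delta/2$ outside $Z_i$;*
- *(c) the average of $g(x)^2$ over $g\in G_i$ is at most $1/(8n)$ on $Z_i$ and at most $1/(8T)$ outside $Z_i$.*

*Then for every $B$-batch algorithm there is $g\in\bigcup_iG_i$ such that, under the constraint $g(x)\ge\Delta$, we have $R_T\ge\min\{n\eta,\,T\Delta/4\}$ with probability at least $1/4$.*

Every kernel supplies such families, with sizes governed by its information gain (App. C).

**Theorem 4.2.** *Let $k_c$ be any kernel on a finite domain with $k_c(x,x)\le1$. Let $S\le T$, $D\triangleq\gamma_{c,S}/(1+\log(1+S))$ and $B\le D/2$. There are a known objective $f:\mathcal X\to[0,1]$ and a threshold such that, for every $B$-batch algorithm, some feasible instance with $\|c\|_{k_c}\le1$ gives*
$$R_T\ge\min\Big\{\frac{S}{128B^2},\ \frac T4\sqrt{\frac DS}\Big\}$$
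*with probability at least $1/4$.*

Put $\epsilon'\triangleq\sqrt{D/S}$. The lower bound equals $T\epsilon'/4$ whenever
$$B\le\min\big\{D/2,\ \sqrt{S/(32T\epsilon')}\big\}.$$
Up to logarithmic factors, this is the trade-off of Theorem 3.1 with $D$ in place of $\Gamma$.

### 4.2 Matérn and Squared Exponential Kernels

We now take $\mathcal X=[0,1]^d$ and require the objective and one constraint to lie in the same unit RKHS ball. Let $R^*(T,B)$ be the minimax expected regret of $B$-batch algorithms over feasible instances and thresholds. Here $T$ is large, and constants may depend on the kernel and on $d$. The proofs are in App. D.

**Theorem 4.3.** *For the Matérn-$\nu$ kernel and $2\le B\le T$, define*
$$\Phi_\alpha\triangleq T^{\frac{\nu+d}{2\nu+d}}+T\min\big\{(TB^2)^{-\frac{\nu}{3\nu+d}},\ B^{-\alpha}\big\}.$$
*Then $\Omega(\Phi_\nu)\le R^*(T,B)\le\widetilde O(\Phi_{\nu/d})$. If $\nu\le2$ or $d=1$, the bounds agree up to logarithmic factors.*

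To reach the sequential rate $\widetilde O(T^{(\nu+d)/(2\nu+d)})$, it follows that
$$\widetilde\Omega\big(T^{\frac{\min\{\nu/2,\,1\}}{2\nu+d}}\big)\ \text{batches are necessary and}\ \widetilde O\big(T^{\frac{\min\{\nu/2,\,d\}}{2\nu+d}}\big)\ \text{suffice}.$$
For $\nu=2$ and $d=1$, both exponents equal $1/5$. Hence the exponent in Theorem 3.1 is optimal. The lower bound persists if the algorithm is given an input that is feasible with a constant margin.

**Theorem 4.4.** *For the SE kernel and $B\le\frac1{30}\log_2T$, we have $R^*(T,B)=\Omega(T^{1/2+1/(30B)})$. Thus regret $\widetilde O(\sqrt T)$ requires $\Omega(\log T/\log\log T)$ batches. The same holds for the linear kernel on $[0,1]$.*

### 4.3 Finitely Many Inputs

Without constraints, the minimax exponent with $B$ batches is $1/(2-2^{1-B})$ for any fixed number of arms (Gao et al., 2019). With a constraint, each step of this sequence costs $K-1$ batches, where $K$ is the number of inputs. Both results below are proved in App. E.

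**Theorem 4.5.** *Fix $K,B\ge2$. Over feasible problems with $K$ inputs, one constraint and function values in $[-1,1]$, the minimax expected regret with $B$ batches is $\widetilde\Theta(T^\rho)$, where*
$$\rho=\frac1{2-2^{1-j}},\qquad j=2+\Big\lfloor\frac{B-2}{K-1}\Big\rfloor .$$

In particular, $K$ batches give the same exponent $2/3$ as two batches. Simchi-Levi and Xu (2019) found a formula of the same shape for unconstrained bandits with a limit on arm switches.

Finally, the exponent $1/5$ is also necessary in the Bayesian model, in which (1) was proved.

**Theorem 4.6.** *There is an absolute constant $\kappa>0$ with the following property. If $K=2B+1\le\sqrt T$, there is an almost surely feasible problem on $K$ inputs, with a known objective and a GP constraint, on which every $B$-batch algorithm has*
$$R_T\ge\frac{\kappa\,T^{2/3}}{K^{1/3}\log K}$$
*with probability at least $\kappa$. The prior depends on $T$ and $B$.*

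On this problem, (1) is $\widetilde O(\sqrt{KT})$. Batching therefore loses a factor $\widetilde\Omega((T/B^5)^{1/6})$.

## 5 Conclusion

Up to logarithmic factors, the guarantee of UCB-D can always be obtained with $T^{1/5}$ batches, and some problems with one constraint need that many. Three questions remain open. Theorem 4.3 leaves a gap when $\nu>2$ and $d\ge2$. For the SE kernel, the required power of $\log T$ is undetermined. Our Bayesian lower bound does not cover a fixed stationary prior.

## A Proof of Theorem 3.1

We analyse the run without truncation at $T$ queries and allow its last batch up to $T$ queries. Truncation only decreases the regret and the number of batches.

### A.1 Number of Queries

A block for $h$ increases the log-determinant of its level's design by $\log(1+n_\ell\sigma^2)>\log2$, where $\sigma^2$ is the variance before the block. Suppose that a level has $E=\lfloor3\gamma_{h,S}\rfloor+1\le\Gamma$ blocks for $h$. They contain at most $\Gamma n\le S$ queries, so $E\log2<2\gamma_{h,S}$, a contradiction. Summing over $h$, each level has fewer than $\Gamma$ blocks.

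The definition of $L$ gives $n/2\le n_L\le n$ and $n_{L-i}\le2^{1-i}n$ for $1\le i\le L$. Together with the definitions of $n$ and $n_\ell$, this yields
$$Q_\ell\le\Gamma n_\ell,\qquad\sum_{\ell=1}^LQ_\ell\le3S,\qquad\frac{n_\ell}{\sqrt{n_{\ell-1}}}\le2\sqrt n,\qquad w_L\le2\sqrt\beta\,\epsilon.\tag{2}$$

### A.2 Order of Processing

The window is an initial segment of positions that only shrinks during an epoch, and inputs only move backward. By induction on $\ell$, all alive inputs in $W$ have level at least $\ell$ after scan $\ell$ and its updates. This gives the following property.

**(P)** When $x$ is processed at level $\ell$, every alive input ahead of it has already been processed at level $\ell$.

In particular, the scores that inputs have when processed at a given level are nonincreasing over the whole run.

### A.3 Number of Batches

Each batch other than the last contains a block, so there are at most $1+L\Gamma$ batches.

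For the other bound, consider an epoch that is not the last. It ends with no alive input in $W$.

*Case 1: $W$ did not shrink.* The leader's score fell by at least $\eta$. Scores lie in $[-w_0,w_0]$, so this happens at most $2w_0/\eta=2J$ times.

*Case 2: $W$ last shrank at an input $x$ during scan $\ell$.* Then $x$ is the leader when the epoch ends. In the next epoch, the scans before scan $\ell$ leave $x$ unchanged and inside the window, so it remains the leader. It is processed first in scan $\ell$. The level-$\ell$ design has not changed in the meantime, so $\lfloor Q_\ell/q\rfloor$ increases. By (2), this happens at most $3S/q=3J$ times.

There are thus at most $1+5J$ epochs. Each has at most $L$ batches, apart from the one final batch.

### A.4 Confidence Bounds

Put $\mu_{h,0}\triangleq0$. We show that, with probability at least $1-\delta$,
$$|\mu_{h,\ell}(x)-h(x)|\le w_\ell\tag{3}$$
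for $\ell=0$ and for every estimate computed. Since $L+1\le T$, it suffices that each triple $(h,x,\ell)$ fails with probability at most $\delta/(|\mathcal F||\mathcal X|T)$.

*Bayesian model.* For $\ell=0$, use the Gaussian tail of the prior. For $\ell\ge1$, condition on the history when the estimate is formed. Then $h(x)$ is Gaussian with mean $\mu_{h,\ell}(x)$ and variance at most $1/n_\ell$.

*RKHS model.* The case $\ell=0$ follows from $|h|\le1$. For $\ell\ge1$, attach an independent noise sequence to each pair $(h,\ell)$. Consider an *offline run* which, for $\ell=1,\dots,L$ in turn, processes all alive inputs in order and then updates them.

We claim that at every level, the actual run processes an initial segment of the offline sequence and obtains the same estimates. Argue by induction over processing steps. Suppose that the actual run now processes $x$ at level $\ell$. Let $y$ precede $x$ in the offline level-$\ell$ sequence, and suppose that $y$ has not yet been processed at that level. By induction, $y$ is alive and is at or ahead of its offline position after level $\ell-1$, while $x$ is exactly at its own. So $y$ is ahead of $x$, contradicting (P). Hence $x$ is next in the offline sequence, and its queries and estimates coincide in the two runs.

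The offline level-$\ell$ design depends only on the noise at lower levels. Condition on that noise. Let $\phi$ be the feature map, and let $V=I+\sum\phi(x_s)\phi(x_s)^\top$, summed over the queries used in $\mu_{h,\ell}(x)$. Then $\sigma^2\triangleq\langle\phi(x),V^{-1}\phi(x)\rangle\le1/n_\ell$. The error is Gaussian. Its mean is $-\langle\phi(x),V^{-1}h\rangle$, which has absolute value at most $\sigma$. Its variance is $\langle\phi(x),V^{-1}(V-I)V^{-1}\phi(x)\rangle\le\sigma^2$. The Gaussian tail bound gives (3).

### A.5 Regret

Assume (3). Then $x^*$ is never discarded and $U\ge f$, so the leader's score is always at least $f^*$. An alive input of level $\ell$ satisfies $f(x)\ge U(x)-2w_\ell$ and $\lambda_c-c(x)\le2w_\ell$. For $\ell=0$, the latter uses $\lambda_c\le c(x^*)\le w_0$. Therefore
$$r(x)\le2w_\ell+\max\{0,\ f^*-U(x)\}.\tag{4}$$

Level-$\ell$ queries are made at inputs of level $\ell-1$. By (2), the first term of (4) contributes at most
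$$2\Gamma n_\ell w_{\ell-1}\le4\Gamma\sqrt{\beta n}\le4\sqrt\beta\,T\epsilon .$$

The second term is less than $\eta$, because $U(x)>\theta-\eta\ge f^*-\eta$. It is nonzero only if $U(x)<f^*$. By App. A.2, such inputs form a final segment of those processed at level $\ell$. None is the leader, so none increases $\lfloor Q_\ell/q\rfloor$. Together they receive fewer than $q$ queries and contribute at most $q\eta=\sqrt\beta\,T\epsilon$.

The last batch is spent at a leader of level $L$ and costs at most $2w_LT\le4\sqrt\beta\,T\epsilon$. The total is at most $(5L+4)\sqrt\beta\,T\epsilon\le9L\sqrt\beta\,T\epsilon$.

For $S=T$, we have $J=(T/\Gamma)^{1/4}\ge1$ and $\min\{\Gamma,J\}\le(\Gamma J^4)^{1/5}=T^{1/5}$. ∎

## B Proof of Lemma 4.1

Let $b_i$ be the first batch by whose end at least $n$ queries have been made in $Z_i$. Set $b_i=B+1$ if there is no such batch. The sets are nested, so
$$1\le b_1\le\dots\le b_{2B+1}\le B+1 .$$
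In every run, at least $B$ of the $2B$ events $E_i\triangleq\{b_i=b_{i+1}\}$ therefore occur.

Let $P_g$ be the law of the run when $c=g$. Let $P_0$ be its law when $c\equiv0$, used only as a reference measure. Choose $i$ with $P_0(E_i)\ge1/2$.

The content of a batch is fixed before its results arrive. So $b_i-1$ is a stopping time, and $E_i$ is determined by the seed and the results of the first $b_i-1$ batches. These batches contain fewer than $n$ queries in $Z_i$ and at most $T$ elsewhere. On this stopped history, the Kullback–Leibler divergence from $P_0$ to $P_g$ is $\frac12\mathbb E_0\sum_tg(x_t)^2$, summed over the stopped queries. By (c), its average over $G_i$ is at most $1/8$. Pinsker's inequality gives some $g\in G_i$ with $P_g(E_i)\ge1/2-1/4$.

Consider the event $E_i$ under this constraint. If $b_i\le B$, then at least $n$ queries lie in $Z_{i+1}$, and each has regret at least $\eta$ by (a). If $b_i=B+1$, then at least $T/2$ queries lie outside $Z_i$, and each has violation at least $\Delta/2$ by (b). ∎

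## C Proof of Theorem 4.2

We normalize the features by a regularized D-optimal design, as Ma and Scarlett (2026) do for sequential bandits. We then select points by the greedy argument of Dvoretzky and Rogers (1950).

For a distribution $\pi$ on $\mathcal X$, let $V_\pi=I+S\sum_x\pi(x)\phi(x)\phi(x)^\top$ on the span of the features. Let $\pi$ maximize $\log\det V_\pi$. Put
$$V=V_\pi,\qquad v(x)=V^{-1/2}\phi(x),\qquad A=S\sum_x\pi(x)v(x)v(x)^\top=I-V^{-1},\qquad p=\operatorname{tr}A .$$
Differentiating towards a point mass gives $S\|v(x)\|^2\le p$ for all $x$. The eigenvalues $u$ of $V-I$ lie in $[0,S]$ and satisfy $\log(1+u)\le\frac{u}{1+u}(1+\log(1+u))$. Hence
$$2\gamma_{c,S}\le\log\det V\le p\,(1+\log(1+S)),$$
so $p\ge2D$.

For $j=1,\dots,N\triangleq\lceil D\rceil$, let $\Pi_j$ project onto the orthogonal complement of $v(z_1),\dots,v(z_{j-1})$. Since $A\preceq I$, we have $\operatorname{tr}(\Pi_jA)\ge p-(j-1)\ge p/2$. We can thus choose $z_j$ with $S\|\Pi_jv(z_j)\|^2\ge p/2$. Let $e_j$ be the unit vector along $\Pi_jv(z_j)$, and define
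$$g_j(x)=\sqrt{2D/p}\ \langle e_j,v(x)\rangle .$$
Then $\|g_j\|_{k_c}\le\|V^{-1/2}e_j\|\le1$. The $e_j$ are orthonormal, so with $\Delta\triangleq\sqrt{D/S}$,
$$g_j(z_j)\ge\Delta,\qquad g_j(z_i)=0\ \ (i<j),\qquad\sum_jg_j(x)^2\le\frac{2D}S\ \ (x\in\mathcal X).$$

Let $M=\lfloor N/(2B)\rfloor\ge D/(4B)$. Split the first $2BM$ points into consecutive groups $X_1,\dots,X_{2B}$ of size $M$. Let $G_i$ consist of the functions belonging to $X_i$, and let $Z_i=\mathcal X\setminus\bigcup_{i'<i}X_{i'}$. Set $f=1-(i-1)/(2B)$ on $X_i$ and $f=0$ elsewhere.

The functions in $G_i$ vanish outside $Z_i$, and their mean square is everywhere at most $2D/(SM)\le8B/S$. Lemma 4.1 applies with $\eta=1/(2B)$ and $n=S/(64B)$. ∎

## D Proofs for the Standard Kernels

Write $x^{(1)}$ for the first coordinate of $x$.

### D.1 Proof of Theorem 4.3

We use three known facts about the Matérn-$\nu$ kernel.

- Its RKHS norm on $\mathbb R^d$ is equivalent to the Sobolev norm of order $\nu+d/2$ (Wendland, 2004, Ch. 10). Thus its unit ball is uniformly Hölder, and a fixed smooth bump of height 1 rescaled to width $1/p\le1$ has norm $O(p^\nu)$.
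- On $[0,1]^d$, $\gamma_S=O(S^{d/(2\nu+d)})$ (Janz et al., 2026, Corollary 7).
- The unconstrained sequential minimax regret is $\Omega(T^{(\nu+d)/(2\nu+d)})$ (Scarlett et al., 2017).

**Lower bound.** Let $p_0=(TB^2)^{1/(3\nu+d)}$ and $B_*=T^{\nu/(4\nu+2d)}$. The third fact, with a constraint that always holds, gives the first term of $\Phi_\nu$. For $B>B_*$, this term exceeds $Tp_0^{-\nu}$. So assume $B\le B_*$, which is equivalent to $p_0^\nu\ge B^2$.

Let $p$ be the least multiple of $8B$ with $p\ge p_0$, and divide the cube into $p^d$ equal cells. For a small constant $\kappa\le1$, the unit ball contains $f(x)=-\kappa x^{(1)}$. It also contains, for each cell, a nonnegative bump of height $\Delta=\kappa p^{-\nu}$ supported in that cell.

Let $Z_i=\{x^{(1)}\ge(i-1)/(4B)\}$. Let $G_i$ consist of the $p^d/(8B)$ bumps in the slab $(2i-2)/(8B)\le x^{(1)}\le(2i-1)/(8B)$. They vanish outside $Z_i$, and their mean square is at most $8Bp^{-2\nu-d}$. Apply Lemma 4.1 with $\eta=\kappa/(8B)$ and $n=\min\{p^{2\nu+d}/(64B),\,T/2\}$ to get
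$$R^*(T,B)=\Omega\big(\min\{p^{2\nu+d}/B^2,\ T/B,\ Tp^{-\nu}\}\big).$$
The first two entries are at least $Tp_0^{-\nu}$, and $p\le p_0+8B$. The bound is therefore $\Omega(T\min\{p_0^{-\nu},B^{-\nu}\})$.

To provide a constant feasibility margin, halve $\kappa$. Then add a fixed nonnegative bump of norm $1/2$, supported in $Z_{2B+1}=\{x^{(1)}\ge1/2\}$, to every constraint and to the reference function. The proof of Lemma 4.1 is unchanged.

**Upper bound.** Take a grid of size polynomial in $T$ such that rounding to it changes every function in the unit ball by at most $1/T$. Lower the threshold by $1/T$. The grid problem is feasible, and the true regret exceeds its regret by at most $1/T$ per query. Take $\delta=1/T$.

With $S=\lfloor p^{2\nu+d}\rfloor$, we may take $\Gamma=\Theta(p^d)$. Then $\epsilon=\Theta(p^{-\nu})$ and $J^2=\Theta(p^{3\nu+d}/T)$. Let $B'=B/(C\log\log T)$ for a large constant $C$. If $B'\ge1$, choose
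$$p=\min\Big\{T^{\frac1{2\nu+d}},\ \max\big\{(TB'^2)^{\frac1{3\nu+d}},\ B'^{1/d}\big\}\Big\}.$$
Then $4\Gamma\le S\le T$ for large $T$, and $\min\{\Gamma,J\}=O(B')$. Theorem 3.1 uses at most $B$ batches and gives regret $\widetilde O(Tp^{-\nu})=\widetilde O(\Phi_{\nu/d})$.

If $B'<1$, take $p=T^{1/(3\nu+d)}$. Process all inputs in one batch with blocks of length $n$, and spend a second batch at the leader. The design is fixed and has at most $S$ queries, so (3) and (4) give regret $\widetilde O(S+T\epsilon)=\widetilde O(Tp^{-\nu})$. This is $\widetilde O(\Phi_{\nu/d})$ because $B=O(\log\log T)$.

**Agreement.** For $d=1$, the two expressions coincide. For $\nu\le2$ and $B\le B_*$, we have $p_0\ge B^{2/\nu}\ge B$, so both minima equal $p_0^{-\nu}$. For $B>B_*$, the first term dominates both expressions. ∎

### D.2 Proof of Theorem 4.4

For the SE kernel with length-scale $l$, let $\varphi(x)=(x^{(1)}/l)\,e^{-\|x\|^2/(2l^2)}$. Expanding $e^{\langle x,x'\rangle/l^2}$ shows that $k(x,x')-\varphi(x)\varphi(x')$ is positive semidefinite, so $\|\varphi\|_k\le1$. For the linear kernel, let $\varphi(x)=x$. In both cases, the range of $\varphi$ is $[0,\kappa]$ for a constant $\kappa\in(0,1]$.

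Put $\Lambda=T^{1/(30B)}\ge2$, $\Delta=\Lambda/\sqrt{8T}$ and $z_i=\kappa\Lambda^{2(i-2B-1)}$. Define
$$f=-\varphi,\qquad Z_i=\{\varphi\ge z_i/\Lambda\},\qquad G_i=\{\Delta\varphi/z_i\}.$$
These constraints have norm at most $\Delta/z_1\le T^{-1/3}/\kappa$, which is at most 1 for large $T$.

A point with $\varphi=z_i$ verifies (a) with $\eta=z_1$, since $\varphi\ge\Lambda z_i$ on $Z_{i+1}$. Outside $Z_i$, the constraint lies in $[0,\Delta/\Lambda]$, which verifies (b) and the second part of (c). The first part of (c) holds with $n=Tz_1^2/\Lambda^2\le T/2$. Finally,
$$n\eta=\kappa^3T\Lambda^{-12B-2}\ge\kappa^3\Lambda\sqrt T,\qquad T\Delta=\Lambda\sqrt{T/8}.$$
Lemma 4.1 gives the claim. ∎

## E Proofs for Finitely Many Inputs

In the lower bounds below, $\mathcal X=\{1,\dots,K\}$, $f(i)=1-i/K$, $\lambda_c=0$ and $c(K)=0$.

### E.1 Proof of Theorem 4.5

In this proof, let $n_\ell=T^{\rho(2-2^{1-\ell})}$ and $w_\ell=\sqrt{\beta/n_\ell}$, with $\delta=1/T$. Then $n_0=1$, $n_j=T$ and $n_\ell/\sqrt{n_{\ell-1}}=T^\rho$.

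**Upper bound.** Keep an ordered list of clusters, starting with the single cluster $\mathcal X$ at level 0. If at most one input remains, or the first cluster has level $j-1$, spend all remaining queries at an input of the first cluster (anywhere if none remains). Otherwise, let $\ell-1$ be the first cluster's level and do the following, halting at $T$ queries.

1. In one batch, query both functions $\lceil n_\ell\rceil$ times at each of its inputs. Let $\hat f,\hat c$ be the sample means.
2. Discard the inputs with $\hat c+w_\ell<\lambda_c$.
3. Sort the rest by decreasing $\hat f$, and cut wherever consecutive means differ by more than $2w_\ell$. The pieces replace the cluster, in order, at level $\ell$.

With probability at least $1-1/T$, all level-$\ell$ means are within $w_\ell$ of the truth. Then $x^*$ survives, earlier clusters have higher objective values, and $f$ varies by at most $2Kw_\ell$ on a level-$\ell$ cluster. So each input of a first cluster of level $\ell$ has regret at most $2Kw_\ell$, and a sole remaining input has regret 0. Every batch therefore costs $\widetilde O(T^\rho)$.

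For $2\le\ell\le j-1$, the clusters sampled at level $\ell$ are disjoint. If there were $K$ of them, all would be singletons. When the last came to the front, the other $K-1$ inputs would have been discarded, since each was ahead of it. The algorithm would then have stopped exploring. Hence there are at most $2+(K-1)(j-2)\le B$ batches.

**Lower bound.** List the pairs
$$(1,1),\dots,(1,j-1),\ (2,1),\dots,(K-1,j-1),\ (K,1).$$
There are $H=(K-1)(j-1)+1\ge B$ of them. If the $s$-th pair is $(i,\ell)$, let $b_s$ be the first batch by whose end input $i$ has received at least $n_\ell$ queries, or $B+1$ if there is none.

The chain $1<b_1<\dots<b_H\le B$ is impossible. So one of the following events occurs:
$$E_0=\{b_1=1\},\qquad E_s=\{b_{s+1}\le\min(b_s,B)\}\ \ (1\le s<H),\qquad E_H=\{b_H=B+1\}.$$
Let $\kappa=1/(H+1)$. Take the reference instance with $c(i)=-\kappa/\sqrt{n_{j-1}}$ for all $i<K$. Under it, some event has probability at least $\kappa$.

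*Event $E_H$.* The regret on the reference instance is at least $(T-n_1)\kappa/\sqrt{n_{j-1}}=\Omega(T^\rho)$.

*Event $E_0$.* Its probability does not depend on $c$. Setting $c(1)=-1$ gives regret at least $n_1=T^\rho$.

*Event $E_s$, with $s$-th pair $(i,\ell)$.* It is determined by the seed and the results before batch $b_s$, which include fewer than $n_\ell$ observations at $i$. Shift $c(i)$ by $\pm\kappa/\sqrt{n_\ell}$. As in App. B, the stopped divergence is at most $\kappa^2/2$, so $E_s$ retains probability at least $\kappa/2$. If $\ell<j-1$, shift down. The regret on $E_s$ is then at least $\kappa n_{\ell+1}/\sqrt{n_\ell}=\kappa T^\rho$. If $\ell=j-1$, shift up, which makes $i$ feasible. The queries at $i+1$ then cost at least $n_1/K=T^\rho/K$. ∎

### E.2 Proof of Theorem 4.6

Let $\xi$ be standard normal. Define $a\ge2$ by $\Pr(\xi\ge a)=\kappa_0/K$, where $\kappa_0$ is a small absolute constant. Then $a^2=O(\log K)$. Mills' ratio gives $\Pr(\xi>a-1/a)=O(\Pr(\xi\ge a))$ and $\Pr(\xi>a+1)\le\frac12\Pr(\xi\ge a)$. For $I=[-a,\,a-1/a]$ and $I'=[a,\,a+1]$, a small enough $\kappa_0$ thus ensures
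$$\Pr(\xi\notin I)\le\frac1{2K},\qquad\Pr(\xi\in I')\ge\frac{\kappa_0}{2K}.$$

Let $\Delta=(KT)^{-1/3}/a$. Use the prior $c(i)=\Delta(\xi_i-a)$ for $i\le2B$, with independent standard normal $\xi_i$. Let $\mathcal A_0$ be the event that all $\xi_i$ lie in $I$. Let $\mathcal A_i$ be the event that $\xi_i\in I'$ and all the others lie in $I$. These events are disjoint, and $\Pr(\mathcal A_i)\ge\kappa_0/(4K)$. Write $P_i$ for the law of the run given $\mathcal A_i$.

Define $b_i$ and $E_i$ as in App. B, with $Z_i=\{i,\dots,K\}$ and $n=(KT)^{2/3}/64\le T/2$. Then $\sum_{i=1}^{2B}P_0(E_i)\ge B$.

The constraints under $P_0$ and $P_i$ can be coupled to differ only at input $i$, and there by at most $3a\Delta$. For each coupled pair, the divergence before batch $b_i$ is at most $n(3a\Delta)^2/2<1/8$. Hence $P_i(E_i)\ge P_0(E_i)-1/4$, and
$$\Pr\Big(\bigcup_{i=1}^{2B}(\mathcal A_i\cap E_i)\Big)\ge\frac{\kappa_0}{4K}\cdot\frac B2\ge\frac{\kappa_0}{24}.$$

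On $\mathcal A_i\cap E_i$, input $i$ is optimal. Either $n$ queries lie beyond it, each with regret at least $1/K$, or $T/2$ queries lie before it, each with violation at least $\Delta/a$. Therefore
$$R_T\ge\min\Big\{\frac nK,\ \frac{T\Delta}{2a}\Big\}=\Omega\Big(\frac{T^{2/3}}{K^{1/3}\log K}\Big).\qquad∎$$
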